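\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Lower Bounds for the Expected RMR Complexity of Randomized Recoverable Mutual Exclusion\\ against a Strong Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a tight lower bound on the expected number of remote memory references (RMRs) per passage for \emph{randomized} recoverable mutual exclusion (RME), with individual process crashes and a strong adaptive adversary.
Say that an object has width at most $w\ge1$ if the subsequences of any $x\ge1$ operations take it from any given value to at most $(x+1)^w$ different values.
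We show that every deadlock-free $n$-process RME algorithm whose atomic operations each access one such object has expected RMR complexity $\Omega(\log n/\log(w+\log n))$, in both the CC and the DSM model.
Known deterministic algorithms match this bound for all $1\le w\le n$.

Unbounded objects supporting read, write, fetch-and-store, fetch-and-increment and compare-and-swap have width at most $2$, and arbitrary $w$-bit objects have width at most $w$.
Our result therefore extends the deterministic lower bounds of Chan and Woelfel and of Chan, Giakkoupis and Woelfel to randomized algorithms, and it applies to objects that neither of them covers.
\end{abstract}

\section{Introduction}

In the recoverable mutual exclusion (RME) problem of Golab and Ramaraju~\cite{GR19}, $n$ processes compete for a critical section.
Each of them may crash individually, lose its local state and restart, while the shared memory keeps its contents.
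The cost of an algorithm is the number of remote memory references (RMRs) per passage, in the cache-coherent (CC) or the distributed shared memory (DSM) model.
Without crashes, fetch-and-store brings this cost down to a constant~\cite{MCS91}.
With crashes, it yields $O(\log n/\log\log n)$~\cite{GH17,JJJ19}.

Two lower bounds explain this gap for deterministic algorithms.
Chan and Woelfel~\cite{CW21} proved that $\Omega(\log n/\log\log n)$ RMRs are necessary with read, write, fetch-and-store, fetch-and-increment and compare-and-swap, on objects of any size.
We call these five operations the \emph{standard primitives}.
Chan, Giakkoupis and Woelfel~\cite{CGW23} then proved a bound of $\Omega(\min\{\log_w n,\log n/\log\log n\})$ for arbitrary operations on $w$-bit words.
For $w\ge\log n$, this matches the $O(\log_w n)$ fetch-and-add algorithm of Katzan and Morrison~\cite{KM20}.

Neither result bounds the expected cost of a randomized algorithm.
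For conventional mutual exclusion, randomization helps even against the strong adaptive adversary, which sees all past coin flips.
With registers, deterministic algorithms need $\Omega(\log n)$ RMRs~\cite{AHW08}, whereas $O(\log n/\log\log n)$ suffice in expectation~\cite{HW11}.
Giakkoupis and Woelfel~\cite{GW12} proved a matching randomized lower bound for registers and compare-and-swap.
That bound uses no crashes, so it cannot extend to fetch-and-store.

A randomized lower bound for RME faces two obstacles.
First, the deterministic proofs erase processes from the past when their next steps turn out to be inconvenient.
An adversary that cannot predict coin flips cannot do this.
Second, RME has constant \emph{amortized} RMR complexity with the standard primitives~\cite{CW20}, so one cannot argue that an average passage is expensive.
The adversary has to name its victim in advance and keep that process undiscovered throughout the execution.
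We show that it can.

Our bound depends on the objects through a single parameter.
An object has \emph{width at most $w$} if, for every $x\ge1$, the $2^x$ subsequences of any sequence of $x$ operations take it from any given value to at most $(x+1)^w$ different values.

\begin{theorem}\label{thm:main}
Let $w\ge1$ and $n\ge2$.
Consider a deadlock-free randomized $n$-process RME algorithm in which each atomic operation accesses a single object of width at most $w$.
In both the CC and the DSM model, its expected RMR complexity against the strong adaptive adversary is
\[
\Omega\left(\frac{\log n}{\log(w+\log n)}\right).
\]
\end{theorem}

The hidden constant is absolute.
Objects with the standard primitives have width at most $2$, and $w$-bit objects have width at most $w$ (Lemma~\ref{lem:width}).
So Theorem~\ref{thm:main} contains the bounds of~\cite{CW21} and~\cite{CGW23} and extends both to randomized algorithms.
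It also goes beyond them for deterministic algorithms.
For example, $\Omega(\log n/\log\log n)$ RMRs remain necessary if unbounded integers additionally support fetch-and-max and fetch-and-add with polylogarithmically long addends, even when they are used alongside arbitrary objects with polylogarithmically many bits.

The bound is tight for all $1\le w\le n$.
The deterministic algorithm of Jayanti, Jayanti and Joshi~\cite{JJJ19} uses only read, write and fetch-and-store, hence objects of width $1$, and incurs $O(\log n/\log\log n)$ RMRs per passage in both models.
This settles $w\le\log^2 n$.
For larger $w$, the deterministic algorithm of~\cite{KM20} incurs $O(\log_w n)$ RMRs in both models.
Thus, against the strong adversary, randomization improves the optimal complexity for a given width by at most a constant factor.

We derive Theorem~\ref{thm:main} from a more precise statement.
Call a strong adaptive adversary \emph{$N$-limited} if it schedules at most $N$ processes, and each of them makes at most one attempt (super-passage) and crashes at most once.

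\begin{theorem}\label{thm:tradeoff}
Consider an algorithm as in Theorem~\ref{thm:main}, in the CC or the DSM model, and let $2\le N\le n$.
Suppose that against every $N$-limited adversary, the expected number of RMRs that any given process incurs after its crash is at most $r$.
Let
\[
Q=w+r+\log N \qquad\text{and}\qquad T=\left\lfloor\frac{\log N}{81\log Q}\right\rfloor .
\]
Then for all but at most $N-1$ processes $p$ there is an $N$-limited adversary against which, with probability at least $1-1/Q$, process $p$ incurs $T$ RMRs without having crashed or entered the critical section.
\end{theorem}

Taking $N=\lceil\sqrt n\,\rceil$ shows that, for polylogarithmic $w$ and $r$, almost every process can be made to incur $\Omega(\log n/\log\log n)$ RMRs with probability $1-o(1)$.
The theorem also limits algorithms that adapt to the total number $F\le n$ of crashes, such as that of Dhoked and Mittal~\cite{DM20}.
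With the standard primitives, they need $\Omega(\log F/\log\log F)$ RMRs even in expectation against the strong adversary.

Our proof borrows several ideas.
Rounds with high and low contention go back to Anderson and Kim~\cite{AK02}.
Hiding a step among the steps of processes that then crash is due to~\cite{CW21}.
Doing so for general objects, by finding different sets of operations that produce the same value, is due to~\cite{CGW23}.
Randomly chosen participants are used in~\cite{GW12}, and an adversary tailored to a randomly chosen victim in~\cite{GHW11}.
The values reachable by operation sequences also play a central role in recoverable consensus~\cite{DFFR22}.

We add two ingredients.
One is a simulation of real and virtual processes in which an undiscovered process can be switched from virtual to real without affecting the simulation (Lemma~\ref{lem:switch}).
The other shows that a sparse random sample of crashing processes can hide \emph{almost any} other process, so that the victim need not be chosen afterwards (Lemma~\ref{lem:hide}).

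\section{Preliminaries}

There are $n$ asynchronous processes with distinct IDs, and a set of shared objects.
An \emph{operation} is applied atomically to one object, and maps its value deterministically to a new value and a response.
Values may come from arbitrary domains, and different objects may support different operations.
Besides read and write, the standard primitives are the following.
Fetch-and-store, $\mathrm{FAS}(y)$, stores $y$ and returns the old value.
Compare-and-swap, $\mathrm{CAS}(y,z)$, stores $z$ if the value is $y$, and reports whether it did.
Fetch-and-increment, $\mathrm{FAI}()$, returns the old value and adds one to it if it is an integer.

A step of a process is either a \emph{normal step}, which is determined by the state of the process and applies at most one operation, or a \emph{crash step}, which applies none.
Each step ends with a coin flip, that is, an independent sample from a fixed countable probability space in which all outcomes have positive probability.
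After a normal step, the new state is a function of the old state, the response and the coin flip.
After a crash step, it is a function of the ID and the coin flip only.
A \emph{configuration} consists of the process states and the object values.
It is \emph{reachable} if some finite execution leads to it from the initial configuration.

A \emph{strong adaptive adversary}, or simply an \emph{adversary}, decides which process takes the next step and whether that step is a crash.
It knows the algorithm and the execution so far, including all past coin flips, and it may use private randomness.
It does not know future coin flips.

In an RME algorithm, every process starts in the \emph{remainder section}.
It begins a \emph{super-passage} by calling \textsc{Enter()}, in a step that applies no operation.
When this call returns, the process is in the \emph{critical section}.
It later calls \textsc{Exit()} and returns to the remainder section, which ends the super-passage.
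A process that crashes during a super-passage continues that super-passage by executing \textsc{Recover()}.
The crashes of a process divide its super-passages into \emph{passages}.

We require two properties.
\emph{Mutual exclusion} says that no reachable configuration has two processes in the critical section.
\emph{Deadlock-freedom} says that the following holds with probability $1$ against every adversary: if there are finitely many crashes and all processes outside the remainder section keep taking steps, then whenever a super-passage is in progress, some super-passage is completed later.
Critical section re-entry is not needed.
Every reachable configuration is reached with positive probability by some fixed schedule, so deadlock-freedom implies the following.
\begin{enumerate}[label=(P)]
\item\label{P} Start in any reachable configuration, and let the processes outside the remainder section take normal steps in round-robin order, each until it reaches the remainder section. Then with probability $1$ all of them reach it.
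\end{enumerate}

In the DSM model, each object has at most one \emph{owner}, and an operation incurs an RMR unless it is applied by the owner.
In the CC model, objects have no owners and caches are initially empty.
A read gives the reader a cached copy of the object, which stays valid until the next non-read operation on that object.
Every operation incurs an RMR, except for a read by a process with a valid copy.
It does not matter here whether a crash empties the cache.
In both models, the first operation of a process on an object that it does not own incurs an RMR.

The \emph{expected RMR complexity} of an algorithm is the supremum, over all adversaries, processes $p$ and integers $j$, of the expected number of RMRs in the $j$-th passage of $p$.
A passage that does not take place costs $0$.
For deterministic algorithms, this is the usual worst-case RMR complexity.

The \emph{growth} $g_R(x)$ of an object $R$ is the maximum, over all values $v$ and all sequences of $x$ operations on $R$, of the number of values obtained from $v$ by applying a subsequence.
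So $R$ has width at most $w$ if $g_R(x)\le(x+1)^w$ for all $x$.
Logarithms are to base $2$.

\begin{lemma}\label{lem:width}
\begin{enumerate}[label=(\alph*)]
\item An object with at most $2^w$ values has width at most $w$.
\item An object that supports only the standard primitives has width at most $2$. Without FAI, it has width at most $1$.
\item Let $k\ge0$ be an integer. An unbounded integer that supports the standard primitives, fetch-and-max, fetch-and-min, and fetch-and-add with integer addends in $[-2^k,2^k]$ has width at most $k+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\ge1$.
Part (a) follows from $2^w\le(x+1)^w$.
In (b) and (c), call the starting value and the at most $x$ arguments that the operations might store the \emph{base values}.
In (b), each subsequence yields the result of applying between $0$ and $x$ FAI operations to a base value.
In (c), it yields a base value plus an integer in $[-2^kx,2^kx]$, and $(x+1)(2^{k+1}x+1)\le(x+1)^{k+3}$.
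\end{proof}

\section{The Randomized RME Lower Bound Proof}

Fix one of the two models, a deadlock-free randomized RME algorithm, a set $\PP$ of $N$ processes, an integer $T\ge1$, and an error probability $\eta\in(0,1]$.
Processes outside $\PP$ will never take steps.

\paragraph{Assumptions:}
We assume the following for some $r\ge0$ and $\Delta\ge1$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Against every $N$-limited adversary, the expected number of RMRs that any given process incurs after its crash is at most $r$. (The number is $0$ if the process does not crash.)
\item\label{A2} $\log g_R(x)\le\theta x+\Delta$ for all objects $R$ and all $x\ge0$, where $\theta=\eta/(20T)$.
\item\label{A3} $N\ge\lambda^{T+2}$, where $m=\lceil 40\Delta T^2/\eta\rceil$ and $\lambda=\lceil 90Tm(T+r)/\eta\rceil$.
\end{enumerate}

Both theorems will follow from the next statement by choosing parameters.

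\begin{proposition}\label{prop:main}
Under \ref{A1}--\ref{A3}, there are a process $p\in\PP$ and an $N$-limited adversary against which, with probability at least $1-\eta$, process $p$ incurs $T$ RMRs without having crashed or entered the critical section.
\end{proposition}

\paragraph{Definitions:}
Let $K_i=m\lambda^i$ for $0\le i\le T$.
An \emph{outcome} consists of the following random choices for each $q\in\PP$, all of them independent.
\begin{itemize}
\item A \emph{level} $L_q\in\{0,\dots,T+1\}$, with $\Pr[L_q=\ell]=\lambda^{-\ell}$ for $\ell\ge1$.
\item A fair bit $b_q$.
\item Two infinite sequences of coin flips. The first is used, in order, for the steps of $q$ before it crashes. The second is used for its crash step and all later steps.
\end{itemize}
Since $\lambda\ge90$,
\begin{equation}\label{eq:levels}
\Pr[L_q=0]\ge\tfrac12 \qquad\text{and}\qquad \Pr[L_q\ge\ell]\le2\lambda^{-\ell}\quad\text{for }\ell\ge1 .
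\end{equation}
Process $q$ is \emph{virtual} if $L_q=0$, and \emph{real} otherwise.

\subsection{Overview of the Proof}

Only real processes take steps in the actual execution.
The adversary nevertheless simulates all of $\PP$.
It copies the coin flips of the real processes as they happen, and it flips the coins of the virtual processes itself.
The processes that are still undiscovered form the \emph{pool}.
A virtual process can be dropped from the pool at any time, because it never took a step. This replaces erasure.
A real process that must leave the pool is crashed and run to completion.

The simulated runs of different pool members need not be compatible with each other.
We keep track of this with sets of processes called \emph{cells}.
Any selection of pool members with at most one member per cell can be realized in one execution, and the real pool members always form such a selection.

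There are $T$ iterations.
In each of them, every pool member that is not yet in the critical section takes a step that would incur an RMR.
In iteration $i$, the threshold between high and low contention is $K_i$.
A set of $K_i$ processes typically contains about $m$ processes of level $i$, but rarely any of higher level.

The processes waiting at a highly contended object are split into groups of size at most $K_i$.
The members of level $i$ serve as \emph{helpers}.
A random subset of the helpers of a group determines the value that the object will have after the group's turn.
For almost every other member $q$, the same value is also produced by $q$ together with a suitable subset of the helpers.
Once the helpers have crashed, only $q$ knows which of the two alternatives took place.

The crashed processes then recover.
There are $O(N\lambda^{-i})$ of them in expectation, and each RMR of theirs uncovers at most $K_{i-1}$ pool members.
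So they uncover only $O(Nmr/\lambda)$ processes in expectation.
The steps on objects with low contention are taken after these recoveries, which is why this estimate involves $K_{i-1}$ and not $K_i$.

In the end, almost all virtual processes have gone through all $T$ iterations without meeting a real one.
For such a process $p$, the simulation would have been the same if $p$ had been real with level $T+1$.
So an adversary that gives $p$ this level from the start succeeds with high probability.

\subsection{Proof Details}

\paragraph{Invariants:}
Given an outcome, we construct an execution, called the \emph{actual execution}, together with a \emph{record}.
The record consists of the following.
\begin{itemize}
\item A set $U\subseteq\PP$, the \emph{pool}.
\item A state $s_q$ for each process $q$. For $q\in U$ there is also a \emph{history}, the list of normal steps that led from the initial state of $q$ to $s_q$. For each operation, the history includes the response and the value that the object had immediately afterwards.
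\item For each object $R$, a \emph{public value} $M(R)$, a set $Z(R)\subseteq U$, and a \emph{private value} $M_q(R)$ for each $q\in Z(R)$.
\item A family of subsets of $\PP$, the \emph{cells}.
\end{itemize}
Statements about the steps or the section of a pool member refer to its history and to $s_q$.
A \emph{user} of $R$ is a pool member that owns $R$ or has applied an operation to $R$.
The \emph{view} that a pool member $q$ has of $R$ is $M_q(R)$ if $q\in Z(R)$, and $M(R)$ otherwise.

A set $S\subseteq U$ is \emph{admissible} if it has at most one member in each cell.
For admissible $S$, define the configuration $C(S)$ as follows.
The processes in $U\setminus S$ are in their initial states, and every other process $q$ is in state $s_q$.
Object $R$ has value $M_q(R)$ if $S\cap Z(R)=\{q\}$, and value $M(R)$ if $S\cap Z(R)=\varnothing$.
By \ref{I1} below, there is no other case.
Let $S^*$ denote the set of real pool members.

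The construction is a sequence of \emph{updates} of the record, and the following hold after each update.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} Each set $Z(R)$ has at most one member or is contained in a cell.
\item\label{I2} For each object $R$, either $Z(R)$ is the set of all users of $R$, or $Z(R)=\varnothing$ and no pool member owns $R$.
\item\label{I3} $C(S)$ is reachable for every admissible set $S$.
\item\label{I4} $S^*$ is admissible, the actual execution so far ends in $C(S^*)$, and the steps of each $q\in S^*$ in this execution are exactly those of its history.
\end{enumerate}
The record is \emph{$i$-compliant} if in addition the following hold.
\begin{enumerate}[label=(I\arabic*),start=5]
\item\label{I5} $|Z(R)|\le K_i$ for every object $R$.
\item\label{I6} Every process outside the pool is in the remainder section, and every real pool member has level greater than $i$.
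\item\label{I7} Each history contains at most $i$ steps labeled \emph{charged}, and exactly $i$ unless the process is in the critical section. The charged steps of real pool members incurred RMRs in the actual execution.
\end{enumerate}

Processes leave the pool through the following procedures.
\begin{itemize}
\item To \emph{drop} $q$, delete it from $U$ and from all sets $Z(R)$, and reset $s_q$ to the initial state.
\item To \emph{expose} $q$, first set $M(R):=M_q(R)$ for every $R$ with $q\in Z(R)$. Then drop every other pool member that shares a cell with $q$. Finally, delete $q$ from $U$ and from all sets $Z(R)$, keeping $s_q$.
\item To \emph{remove} $q$, drop it if it is virtual and expose it if it is real.
\item To \emph{clear} $R$, remove members of $Z(R)$ one at a time until $Z(R)$ is empty.
\end{itemize}
A removal counts as one update, and it adds no step to the actual execution.
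Throughout, unspecified choices are made by a fixed rule that does not look at levels or bits, such as smallest ID first.

\begin{lemma}\label{lem:remove}
Removing a pool member $q$ preserves \ref{I1}--\ref{I4}, and no real process other than $q$ leaves the pool.
If $q$ is exposed, then every set $Z(R)$ that contained $q$ becomes empty.
\end{lemma}

\begin{proof}
Deleting a process from $U$ and from all sets $Z(R)$ preserves \ref{I1} and \ref{I2}.
If $q$ is virtual, then $S^*$ is unchanged, and so is $C(S)$ for each remaining admissible set $S$.

Suppose $q$ is real.
Since $S^*$ is admissible, the other pool members that share a cell with $q$ are virtual.
By \ref{I1}, they include all other members of each $Z(R)$ that contains $q$, so these sets become empty.
If $S$ is admissible after the removal, then $S\cup\{q\}$ was admissible before, and the new $C(S)$ equals the old $C(S\cup\{q\})$.
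This gives \ref{I3} and \ref{I4}.
\end{proof}

\paragraph{Base Case:}
Initially $U=\PP$, all states and values are the initial ones, and all histories are empty.
There are no cells, and the actual execution is empty.
The set $Z(R)$ consists of the owner of $R$ if $R$ has an owner in $\PP$, and is empty otherwise.
This record is $0$-compliant.

For $i=1,\dots,T$, we start from an $(i-1)$-compliant record and run the seven phases below, in order.

\paragraph{$i$-th Iteration (Setup Phase):}
The next normal step of a pool member $q$ is \emph{free} if
\begin{itemize}
\item it applies no operation, or
\item it applies an operation to an object that $q$ owns, or
\item it reads an object $R$ that $q$ has accessed before, and $q$'s view of $R$ equals the value that $R$ had immediately after $q$'s last operation on it.
\end{itemize}
We handle the pool members one after another.
As long as $q$ is not in the critical section and its next step is free, we perform this step as one update.
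Its operation, if any, is applied to $q$'s view of the object, and $s_q$ and the history of $q$ are advanced using the next coin flip of $q$.
If $q$ is real, it takes the same step in the actual execution.

If $q$ stops outside the critical section, we call $q$ \emph{pending} and label its next step \emph{charged}.
Note that every process in $\PP$ calls \textsc{Enter()} during the first Setup Phase.

\begin{lemma}\label{lem:setup}
The Setup Phase preserves \ref{I1}--\ref{I4}, gives no object a new user, and ends with probability $1$.
If a real pending process later takes its charged step in the actual execution, then this step incurs an RMR.
\end{lemma}

\begin{proof}
By \ref{I2}, if $q$ is a user of $R$, then $q$'s view of $R$ is the value of $R$ in $C(S)$ for every admissible $S$ containing $q$.
A free step of $q$ accesses only an object of which $q$ is already a user.
It can modify only an object $R$ that $q$ owns, and then $q\in Z(R)$ by \ref{I2}.
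So the update changes $C(S)$ by one step of $q$ if $q\in S$, and leaves $C(S)$ unchanged otherwise.
This preserves \ref{I1}--\ref{I4}.

By \ref{I3} and \ref{I6}, the free steps of $q$ form a solo run from the reachable configuration $C(\{q\})$, in which all other processes are in the remainder section.
The run uses fresh coin flips.
By \ref{P}, with probability $1$ it arrives at the critical section or at a step that is not free.

A charged step of $q$ accesses an object $R$ that $q$ does not own, so it incurs an RMR in the DSM model.
In the CC model, it does so if it is not a read or if it is $q$'s first operation on $R$.
In the remaining case, when $q$ became pending, the actual value of $R$ differed from its value after $q$'s last operation on it.
So a non-read operation was applied to $R$ in between, and $q$ has no valid copy when it takes its next step.
\end{proof}

\paragraph{$i$-th Iteration (Decision Phase):}
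For each object $R$, let $D(R)$ be the set of pool members, other than the owner of $R$, that have accessed $R$ or are pending with a charged step on $R$.
These sets are now fixed for the rest of the iteration.
Object $R$ is \emph{hot} if $|D(R)|\ge K_i$, and \emph{cold} otherwise.

We clear all hot objects.
By \ref{I2}, afterwards no hot object is owned by a pool member.
Then, for each hot object $R$, we partition the pool members that are pending with a charged step on $R$ into as few \emph{groups} of size at most $K_i$ as possible.
The groups also stay fixed, even if some of their members leave the pool.

\begin{lemma}\label{lem:decision}
We have $\sum_R|D(R)|\le NT$.
There are at most $NT/K_i$ hot objects and at most $2NT/K_i$ groups.
\end{lemma}

\begin{proof}
Every step in a history is free or charged, and a first operation on an object that the process does not own is not free.
So by \ref{I7}, each process belongs to at most $(i-1)+1\le T$ sets $D(R)$.
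This gives the first two claims.
The number of groups is at most $N/K_i$ plus the number of hot objects.
\end{proof}

\paragraph{$i$-th Iteration (Helper Phase):}
We remove all pool members of level $i$.
For each group $G$, let
\[
A_G=\{q\in G: L_q=i\}\qquad\text{and}\qquad B_G=\{q\in A_G: b_q=1\}.
\]
The members of $A_G$ are the \emph{helpers} of $G$.
By Lemma~\ref{lem:remove}, all of them are exposed.
So in every configuration $C(S)$ they are poised to take their charged steps.

\paragraph{$i$-th Iteration (Collision Phase):}
Let $V_i$ be the pool at the start of this phase.
Its real members have levels greater than $i$.
The \emph{new cells} are the nonempty sets among the following:
\begin{itemize}
\item $G\cap V_i$, for each group $G$;
\item the set $X(R)$ of members of $V_i$ that belong to $D(R)$ or own $R$, for each cold object $R$.
\end{itemize}
A process $q\in V_i$, real or virtual, \emph{collides} if it shares a new cell with a real process other than itself.
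We remove all \emph{real} processes that collide.
Only after that do we add the new cells to the record.
A collision is no reason to remove a virtual process, and this is essential for Lemma~\ref{lem:switch}.

For $q\in V_i$, let $d_i(q)$ be the number of other processes that share a new cell with $q$.
For $q\notin V_i$, let $d_i(q)=0$.

\begin{lemma}\label{lem:collision}
The Decision, Helper and Collision Phases preserve \ref{I1}--\ref{I4}.
Each new cell has size at most $K_i$, and $\sum_q d_i(q)\le2NTK_i$.
\end{lemma}

\begin{proof}
Removals are covered by Lemma~\ref{lem:remove}.
Adding cells only shrinks the family of admissible sets.
The set $S^*$ stays admissible, because any two real members of a new cell have both been removed.

Groups have size at most $K_i$, and $|X(R)|\le|D(R)|+1\le K_i$ for cold $R$.
A new cell $X$ contributes at most $K_i(|X|-1)$ to the sum.
Hence
\[
\sum_q d_i(q)\le K_i\Big(\sum_G|G|+\sum_R|D(R)|\Big)\le K_i(N+NT)\le 2NTK_i. \qedhere
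\]
\end{proof}

\paragraph{$i$-th Iteration (High Contention Phase):}
For each hot object $R$, the set $Z(R)$ is empty, so $M(R)$ has not changed since the end of the Decision Phase.
Order the groups of $R$ by their smallest IDs.
For each group $G$ in this order, we define a value $v_G$ and a function $f_G$.
For the first group, $v_G=M(R)$.
For $B\subseteq G$, let $f_G(B)$ be the value obtained from $v_G$ by applying the charged operations of the members of $B$ in order of their IDs.
If $G'$ is the group following $G$, then $v_{G'}=f_G(B_G)$.

A process $q\in G$, whether or not it is a helper, is \emph{hideable} if
\begin{equation}\label{eq:hideable}
f_G(B\cup\{q\})=f_G(B_G)\qquad\text{for some }B\subseteq A_G .
\end{equation}
In this case, let $B(q)$ be the lexicographically first such set $B$.

We remove all pool members that belong to a group and are not hideable.
Then, for each admissible set $S$, we define a schedule $\sigma_S$.
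It goes through the groups of each hot object in order.
Note that $|S\cap G|\le1$ for each group $G$.
\begin{itemize}
\item If $S\cap G=\varnothing$, the members of $B_G$ take one step each, in order of their IDs.
\item If $S\cap G=\{q\}$, the members of $B(q)\cup\{q\}$ take one step each, in order of their IDs.
\end{itemize}
At the end of $\sigma_S$, every process exposed so far in this iteration crashes.

We append $\sigma_{S^*}$ to the actual execution and make the following changes as one update.
Each pool member $q$ in a group $G$ takes its charged step in the record.
The response and the resulting object value are those that arise when the operations of $B(q)\cup\{q\}$ are applied to $v_G$ in order of IDs.
For each object $R$ that has groups, $M(R)$ becomes $f_G(B_G)$, where $G$ is its last group.
Each process exposed so far in this iteration is given its state after the crash.

\begin{lemma}\label{lem:high}
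The High Contention Phase preserves \ref{I1}--\ref{I4}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:remove}, only the last update needs to be checked.
It changes no set $Z(R)$.
Only hot objects gain users, and they satisfy the second alternative of \ref{I2}.

Let $S$ be admissible, and run $\sigma_S$ from the old $C(S)$.
By \eqref{eq:hideable} and induction over the groups, the steps scheduled for $G$ take its object from $v_G$ to $f_G(B_G)$ in both cases.
So the final object values agree with the new record, and so does the step of any process in $S\cap G$.
Whether a helper takes a step, and which response it gets, may depend on $S$.
But its state after the crash depends only on its ID and on the first entry of its second coin sequence.
Hence $\sigma_S$ leads to the new $C(S)$, which gives \ref{I3} and \ref{I4}.
\end{proof}

\paragraph{$i$-th Iteration (Recovery Phase):}
The processes exposed in this iteration take normal steps in round-robin order, each until it reaches the remainder section.
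Before any of them applies an operation to an object $R$, we clear $R$.
If this exposes a process, that process crashes at once and joins the round-robin schedule.
The operation is then applied to $M(R)$.
Each of these normal or crash steps is one update, and is also appended to the actual execution.

Call a step of this phase \emph{revealing} if it accesses an object $R$ for which $Z(R)$ was nonempty just before the clearing that precedes the step.

\begin{lemma}\label{lem:recovery}
The Recovery Phase preserves \ref{I1}--\ref{I4} and ends with probability $1$.
Every revealing step incurs an RMR in the actual execution.
\end{lemma}

\begin{proof}
An exposed process has the same state in all configurations $C(S)$, and a cleared object $R$ has the value $M(R)$ in all of them.
So each step has the same effect on every $C(S)$, and \ref{I1}--\ref{I4} are preserved.

Condition on any finite initial part of the construction that ends within this phase.
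As long as the pool does not change, the subsequent steps form a round-robin run from the reachable configuration $C(\varnothing)$, with fresh coin flips.
By \ref{P}, the probability that the pool never changes again and the phase never ends is $0$.
There are countably many finite initial parts, and the pool changes at most $N$ times.
So the phase ends with probability $1$.

Consider a revealing step of $q$ on $R$.
So far in this iteration, $Z(R)$ has not gained members.
Hence $R$ is cold, because hot objects were cleared.
Moreover, by \ref{I2}, at the start of the iteration $Z(R)$ was the set of all users of $R$.
Process $q$ was in the pool at that time.
It was not a user of $R$, since otherwise its exposure would have emptied $Z(R)$ by Lemma~\ref{lem:remove}.

Nor has $q$ accessed $R$ since then.
The Setup Phase creates no new users, the High Contention Phase accesses only hot objects, and an earlier access in the Recovery Phase would have cleared $R$.
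So the step is the first operation of $q$ on an object that it does not own.
\end{proof}

\paragraph{$i$-th Iteration (Low Contention Phase):}
This phase is a single update.
For each cold object $R$, we set $Z(R):=X(R)\cap U$, and $M_q(R):=M(R)$ for each process $q$ that thereby joins $Z(R)$.
Then each pool member $q$ that is pending with a charged step on a cold object $R$ takes this step in the record, applying its operation to $M_q(R)$.
The real processes among them take the same steps in the actual execution.

\begin{lemma}\label{lem:low}
After the Low Contention Phase, the record is $i$-compliant.
\end{lemma}

\begin{proof}
Let $R$ be cold.
The new $Z(R)$ contains the old one, whose members are users of $R$.
It is a subset of $X(R)$, and after the steps it is exactly the set of users of $R$.
For hot objects nothing changes.
Together with Lemma~\ref{lem:collision}, this gives \ref{I1}, \ref{I2} and \ref{I5}.

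Let $S$ be admissible, so that $|S\cap X(R)|\le1$ for every cold $R$.
If $S$ contains a process that joins $Z(R)$, then it contains no old member of $Z(R)$, and so $R$ had the value $M(R)$ in $C(S)$.
Thus enlarging the sets $Z(R)$ does not change $C(S)$.
The members of $S$ that now take steps access distinct objects, and each of them finds its private value there.
These steps lead from the old $C(S)$ to the new one, which gives \ref{I3} and \ref{I4}.

All exposed processes have finished in the Recovery Phase, and no process of level $i$ is left in the pool.
This gives \ref{I6}.
Every pending process that is still in the pool has taken exactly one charged step in this iteration, and all other pool members are in the critical section.
So \ref{I7} follows from Lemma~\ref{lem:setup}.
\end{proof}

\paragraph{Analysis:}
With probability $1$, the construction completes all $T$ iterations and yields a $T$-compliant record.
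We ignore the remaining null event.
We first check that an adversary can produce the actual execution.

\begin{lemma}\label{lem:adversary}
For any fixed or random choice of levels that is independent of the bits and coin flips, the actual execution is the execution generated by an $N$-limited adversary.
\end{lemma}

\begin{proof}
The adversary privately chooses the levels, the bits, and the coin sequences of the virtual processes, and it maintains the record.
The steps that an update appends to the actual execution are determined by the levels, the bits, and the construction before that update.
A coin flip of a real process is used in the record only when that process takes the corresponding step in the actual execution.
So the adversary can schedule the steps of an update, observe their coin flips, and then carry out the update.
Each actual step uses a coin flip that has not been examined before, as the model requires.

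Only members of $\PP$ take steps.
A process crashes only after it is exposed, and then exactly once.
It takes no steps after completing its super-passage.
\end{proof}

We say that a process is \emph{hit} at the first moment at which it collides or leaves the pool.
A real process that is hit leaves the pool in the same phase.

\begin{lemma}[Switching]\label{lem:switch}
Let two outcomes differ only in $L_q$, which is $0$ in one and $\ell\ge1$ in the other.
The two constructions perform the same updates of the record, with the same groups and new cells, until $q$ is hit in both at the same moment, or the Helper Phase of iteration $\ell$ begins, or both constructions end.
\end{lemma}

\begin{proof}
The record treats the steps of real and virtual pool members alike, and uses the same coin sequence for $q$ in both outcomes.
In the High Contention Phase, the actual schedule depends on $S^*$, but the final update of the record does not.
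So before the Helper Phase of iteration $\ell$, the updates depend on $L_q$ in only three ways.

First, in iterations $i<\ell$ we ask whether $L_q=i$.
The answer is no in both outcomes.

Second, $L_q$ determines how $q$ is removed.
If the constructions agree up to a removal of $q$, then $q$ leaves the pool in both.

Third, $L_q$ enters the definition of collisions.
Whether $q$ itself collides depends only on the new cells and on the levels of the other processes.
So it collides in both constructions or in neither.
In the latter case, no other real process shares a new cell with $q$.
The set of real processes that collide is then the same in both constructions, and only these processes are removed.

The lemma follows by induction over the updates.
\end{proof}

Next we bound the number of virtual processes that are hit.
Suppose a virtual process is dropped because it shares a cell with a process that is being exposed.
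Then it collided in the iteration in which that cell was created, so it had already been hit.
Hence a virtual process is hit either by colliding, or by being removed in a Decision, High Contention or Recovery Phase.

\begin{lemma}\label{lem:losses}
In iteration $i$, the expected number of virtual processes that are hit
\begin{enumerate}[label=(\alph*)]
\item by being removed in the Decision Phase is at most $NT/\lambda$;
\item by colliding is at most $8NTm/\lambda$;
\item by being removed in the Recovery Phase is at most $2Nmr/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{I5}, all sets $Z(R)$ have size at most $K_{i-1}$ until the Low Contention Phase.

(a) By Lemma~\ref{lem:decision}, at most $NT/K_i$ objects are cleared, and $K_{i-1}/K_i=1/\lambda$.

(b) The number of processes that collide is at most $\sum_{q:\,L_q>i}d_i(q)$.
Consider an outcome with $L_q=\ell>i$ and $q\in V_i$.
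Since $q$ is real and still in the pool, it was not hit before this Collision Phase.
By Lemma~\ref{lem:switch}, changing $L_q$ to $0$ does not change $d_i(q)$.
Since $d_i(q)=0$ for $q\notin V_i$, it follows with \eqref{eq:levels} that
\[
\E[d_i(q)\mid L_q=\ell]\le\E[d_i(q)\mid L_q=0]\le2\,\E[d_i(q)] .
\]
So by \eqref{eq:levels} and Lemma~\ref{lem:collision},
\[
\E\Big[\sum_{q:\,L_q>i}d_i(q)\Big]\le 4\lambda^{-i-1}\,\E\Big[\sum_q d_i(q)\Big]\le 8NTK_i\lambda^{-i-1}=\frac{8NTm}{\lambda}.
\]

(c) Let $Y_q$ be the number of RMRs that $q$ incurs after its crash in the actual execution.
By Lemma~\ref{lem:adversary} and \ref{A1}, the expectation of $Y_q$ is at most $r$, conditioned on any assignment of levels.
The processes that take steps in this Recovery Phase have level at least $i$, by \ref{I6}.
So by Lemma~\ref{lem:recovery}, the number of revealing steps is at most $\sum_{q:\,L_q\ge i}Y_q$.
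By \eqref{eq:levels}, this sum has expectation at most $2N\lambda^{-i}r$.
Each revealing step causes at most $K_{i-1}=m\lambda^{i-1}$ removals, and the other steps cause none.
\end{proof}

The remaining case is the only place where the growth of the objects matters.
We need the following counting fact.

\begin{lemma}\label{lem:count}
Let $f$ be a function on the subsets of a finite set $A$ that takes at most $g$ values.
For $B\subseteq A$, let $e(B)$ be the number of elements of $A$ that belong to no set $B'\subseteq A$ with $f(B')=f(B)$.
If $B$ is a uniformly random subset of $A$, then $\E[e(B)]\le\log g$.
\end{lemma}

\begin{proof}
The number $e(B)$ depends only on $v=f(B)$. Call it $e_v$.
All sets with value $v$ avoid the same $e_v$ elements, so $\Pr[f(B)=v]\le2^{-e_v}$.
Summing over $v$ gives $\E[2^{e(B)}]\le g$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
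In iteration $i$, the expected number of virtual processes that are hit by being removed in the High Contention Phase is at most $2N\theta+4N\Delta T/m$.
\end{lemma}

\begin{proof}
We first bound the number $H$ of \emph{helpers} in this iteration that are not hideable.
Condition on all levels, all coin sequences, and the bits of all processes whose level is not $i$.
This determines the construction up to the end of the Decision Phase, and hence the groups and the sets $A_G$.
For a fixed group $G$, condition further on all bits outside $A_G$.
This determines $f_G$, while $B_G$ is still a uniformly random subset of $A_G$.

On the subsets of $A_G$, the function $f_G$ takes at most $g_R(|A_G|)$ values, where $R$ is the object of $G$.
By Lemma~\ref{lem:count} and \ref{A2}, the expected number of helpers of $G$ that are not hideable is at most $\theta|A_G|+\Delta$.
The expected number of processes of level $i$ is $N\lambda^{-i}$, and there are at most $2NT/K_i$ groups.
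Therefore
\begin{equation}\label{eq:helpers}
\E[H]\le\theta N\lambda^{-i}+\frac{2NT\Delta}{K_i}.
\end{equation}

We now transfer this bound to the virtual processes.
Let $F_q$ be the event that $q$ has not been hit by the end of the Decision Phase of iteration $i$, belongs to a group $G$, and is not hideable.
Take an outcome with $L_q=0$ and $b_q=0$, and change $L_q$ to $i$.
By Lemma~\ref{lem:switch}, either $q$ is hit by the end of the Decision Phase in both outcomes, or the two constructions agree up to that point.
In the latter case, if $q$ belongs to a group $G$, then the change adds $q$ to $A_G$.
It alters no set $B_{G'}$, and so it does not alter $f_G$.
Nor does it alter the family of sets $B\cup\{q\}$ in \eqref{eq:hideable}.
Thus $F_q$ holds in both outcomes or in neither.

The bit of a virtual process is never used.
Hence
\[
\Pr[F_q\wedge L_q=0]\le\Pr[F_q\mid L_q=0]=\Pr[F_q\mid L_q=i,\ b_q=0]\le2\lambda^{i}\Pr[F_q\wedge L_q=i].
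\]
Every process $q$ counted in the lemma satisfies $F_q$ and $L_q=0$.
Summing over $q$, the expected number of these processes is at most $2\lambda^i\,\E[H]$.
The claim follows from \eqref{eq:helpers}.
\end{proof}

\begin{lemma}\label{lem:cs}
After iteration $T$, at most $\eta N/30$ pool members are in the critical section.
\end{lemma}

\begin{proof}
Let $W$ be the set of these processes.
Any two distinct $q,q'\in W$ share a cell.
Otherwise $\{q,q'\}$ would be admissible, and the reachable configuration $C(\{q,q'\})$ would violate mutual exclusion.
By Lemma~\ref{lem:collision},
\[
|W|(|W|-1)\le\sum_{i=1}^T2NTK_i\le4NTK_T ,
\]
and so $|W|\le1+2\sqrt{NTK_T}\le3\sqrt{NTK_T}$.
By \ref{A3} and $\lambda\ge90Tm/\eta$, we have $TK_T\le TmN/\lambda^2\le\eta^2N/8100$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:losses} and~\ref{lem:hide}, the expected number of virtual processes hit in one iteration is at most
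\[
\frac{9Nm(T+r)}{\lambda}+2N\theta+\frac{4N\Delta T}{m}.
\]
By the choice of $\lambda$, $\theta$ and $m$, each of the three terms is at most $\eta N/(10T)$.

Say that $q$ \emph{survives} if it is never hit and is not in the critical section after iteration $T$.
By Lemma~\ref{lem:cs}, the expected number of virtual processes that do not survive is at most $3\eta N/10+\eta N/30=\eta N/3$.
So by \eqref{eq:levels}, some $p\in\PP$ satisfies
\[
\Pr[p\text{ does not survive}\mid L_p=0]\le2\eta/3 .
\]
There is no iteration $T+1$, so Lemma~\ref{lem:switch} gives
\[
\Pr[p\text{ survives}\mid L_p=T+1]=\Pr[p\text{ survives}\mid L_p=0]\ge1-\eta .
\]

Consider the adversary that sets $L_p=T+1$ and makes all its other choices at random as before.
It is $N$-limited by Lemma~\ref{lem:adversary}.
If $p$ survives, then it is a real pool member at the end, so it has not crashed.
It has never entered the critical section, since pool members take no further steps once they are there.
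By \ref{I4} and \ref{I7}, it has incurred at least $T$ RMRs in the actual execution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We may assume $T\ge1$.
Note that $Q\ge2$, $w\le Q$ and $T+r\le Q$.
Let $\eta=1/Q$ and $\Delta=w^2/\theta=20Tw^2Q$.
Then \ref{A1} holds by hypothesis, and \ref{A2} holds because
\[
\log g_R(x)\le w\log(x+1)\le2w\sqrt x\le\theta x+w^2/\theta .
\]
Moreover,
\[
\Delta\le20Q^4,\qquad m\le801Q^7,\qquad \lambda\le2^{17}Q^{10}\le Q^{27}.
\]
So $\lambda^{T+2}\le Q^{81T}\le N$, which is \ref{A3}.
By Proposition~\ref{prop:main}, every set of $N$ processes contains a process with the claimed property.
Hence at most $N-1$ processes lack it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $2\le N\le n$, and let $t$ be the expected RMR complexity against $N$-limited adversaries.
We show that
\begin{equation}\label{eq:final}
t\ge\frac{\log N}{486\log(w+\log N)} .
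\end{equation}
The theorem is the case $N=n$.

First, $t\ge1$.
Otherwise two processes would each have a solo run from the initial configuration into the critical section without RMRs.
Such a run accesses only objects that its process owns, so the two runs could be concatenated, violating mutual exclusion.

If $t\ge\log N$, then \eqref{eq:final} is immediate.
Otherwise Theorem~\ref{thm:tradeoff} applies with $r=\log N$, because the steps of a process after its only crash form its second passage.
It shows that the first passage of some process costs at least $(1-1/Q)T\ge T/2$ RMRs in expectation.
So $t\ge\max\{1,T/2\}\ge(T+1)/3$.
Since $Q\le2(w+\log N)\le(w+\log N)^2$, this implies \eqref{eq:final}.
\end{proof}

An $N$-limited adversary causes at most $N$ crashes, so \eqref{eq:final} also gives the bound in terms of the number of crashes stated in the introduction.
Finally, Proposition~\ref{prop:main} applies to objects whose growth is not polynomial.

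\begin{corollary}\label{cor:subexp}
Let $g$ be a function, independent of $n$, with $\log g(x)=o(x)$.
No family of deadlock-free randomized $n$-process RME algorithms whose objects all have growth at most $g$ has expected RMR complexity $O(1)$ against the strong adaptive adversary.
\end{corollary}

\begin{proof}
Suppose the complexity is at most $r$ for all $n$.
Let $T=\lfloor2r\rfloor+1$ and $\eta=1/2$.
Since $\log g(x)=o(x)$, assumption \ref{A2} holds for some $\Delta$ independent of $n$.
For large $n$, assumption \ref{A3} holds with $N=n$.
Proposition~\ref{prop:main} then yields a passage with expected cost at least $T/2>r$, a contradiction.
\end{proof}

\section{Conclusion}

For single-object operations and objects of width at most $w$, where $1\le w\le n$, the optimal expected RMR complexity of RME against the strong adaptive adversary is $\Theta(\log n/\log(w+\log n))$.
Deterministic algorithms already attain it.
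In particular, with the standard primitives, coin flips do not overcome the $\log n/\log\log n$ bound of~\cite{CW21}.

The restrictions on objects, crashes and the cost measure cannot simply be dropped.
Constant RMR complexity is possible with fetch-and-add and unrestricted addends~\cite{KM20}, whose growth is $2^x$, and with operations that update two objects at once~\cite{GH17,JJJ18}.
It is also possible under system-wide crashes~\cite{GH18}, and in the amortized sense~\cite{CW20}.

Our adversary must see which operation each process is poised to apply, so the proof gives no bound for weaker adversaries.
Against an oblivious adversary, conventional mutual exclusion can be solved with constant expected amortized cost in the DSM model without fetch-and-store or fetch-and-increment~\cite{GW14}.
We leave open whether RME has constant expected cost per passage against such an adversary.
We also leave open the exact dependence on the number $F$ of crashes.
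For the standard primitives and $F\le n$, it lies between $\Omega(\log F/\log\log F)$ and the $O(\min\{\sqrt F,\log n/\log\log n\})$ bound of~\cite{DM20}.

\end{document}
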